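\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[margin=1in]{geometry}
\setlist{nosep}
\setlist[enumerate]{label=(\roman*)}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\Z}{\mathcal{Z}}
\newcommand{\eps}{\varepsilon}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\inpr}[2]{\langle #1,#2\rangle}

\title{Converse Contraction Theory on Hilbert Spaces\\ for One-Sided Lipschitz Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The integral contractivity condition implies incremental exponential stability on a Hilbert space $\X$, but it is not necessary. We prove converse theorems in which the condition holds after a bi-Lipschitz embedding in a larger space.

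First, for one-sided Lipschitz vector fields, a time-varying embedding in $\X\times\X$ certifies every rate below the true one. Second, we find the worst-case distortion of such embeddings when the target space is unrestricted. If the overshoot is $K\geq\sqrt2$ and one gives up a fraction $\eps\leq1/2$ of the gap between the true rate and the rate implied by the one-sided bound, it is of order $K^{1-\eps}/\sqrt\eps$. This order is attained with $O(\eps^{-1}\log K)$ copies of $\X$. Third, for globally Lipschitz time-invariant vector fields, we certify every rate below the true one by a time-invariant embedding in $(\X\times\R)^2$, that is, in dimension $2n+2$ for $n$ states. Finally, planar examples show that the one-sided Lipschitz assumption cannot be omitted, and that time-invariant coordinates without added dimensions can lose an arbitrarily large factor in the rate.
\end{abstract}

\section{Introduction}

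\paragraph*{Problem statement and motivation}
Let $\dot x=F(t,x)$ be a system on a real Hilbert space $\X$. Cisneros-Velarde, Jafarpour and Bullo~\cite[Theorem~3.3]{CJB} show that the \emph{integral contractivity condition}
\begin{equation}\label{eq:icc}
\inpr{x-y}{F(t,x)-F(t,y)}\leq-c(t)\norm{x-y}^2,\qquad x,y\in\X,
\end{equation}
makes the distance between any two solutions decay at rate $c(t)$. The condition rules out all transient growth of this distance. It therefore misses many incrementally exponentially stable systems, including systems that contract in a non-Euclidean norm or in a Riemannian metric.

Stability also follows if the system embeds, by a bi-Lipschitz map, in another system that satisfies~\eqref{eq:icc}. We call this a \emph{lift}. We ask when the resulting test is necessary as well as sufficient, how many coordinates it needs, and how much the embedding must distort distances.

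\paragraph*{Literature review}
For a fixed norm on $\R^n$, the equivalence between contraction and conditions like~\eqref{eq:icc} is developed in~\cite{DJB}. Srinivasan and Slotine~\cite[Theorem~3]{SS} show that, on Banach spaces, contraction in bi-Lipschitz coordinates gives contraction after an overshoot. This is the sufficiency side of our question.

The standard converse theorems produce a Riemannian metric~\cite{LS} or an incremental Lyapunov function~\cite{Angeli}. One can also map each state to its weighted future trajectory, as in Rota's model for linear operators~\cite{Rota}. This gives a decaying Hilbert space distance, but the target is infinite-dimensional even for planar systems. Yi and Manchester~\cite{YM} relate contraction to Koopman coordinates, and in particular linearize smooth time-invariant contracting systems on compact sets. Gr\"une, Sontag and Wirth~\cite{GSW} and Kvalheim and Sontag~\cite{KS} conjugate globally asymptotically stable systems on $\R^n$ to $\dot z=-z$. Their homeomorphisms need not be bi-Lipschitz, so they do not certify an incremental rate. We know of no earlier converse that combines global bi-Lipschitz bounds, a nearly optimal rate and a dimension linear in $n$.

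We borrow three ideas. Moving weight between two orthogonal copies of the space is the leapfrog construction of discrete geometry~\cite{Alexander,BC}. Coordinates made from hitting times of a Lyapunov level set are used in~\cite{GSW,KS}. Our distortion lower bound adapts the repeated use of the quadrilateral inequality on Laakso and diamond graphs~\cite{Laakso,NR}.

\paragraph*{Contributions}
First, for one-sided Lipschitz vector fields, we turn the sufficient condition of~\cite[Theorem~3.3]{CJB} into a characterization. Such a system is incrementally exponentially stable if and only if it has a time-varying lift on $\X\times\X$ with a positive rate, and the supremum of the rates is the same on both sides. The analogous result holds for semi-contraction.

Second, we determine the worst-case distortion of lifts up to an absolute constant, for every overshoot $K\geq\sqrt2$ and relative loss $\eps\leq1/2$. The upper bound uses $O(\eps^{-1}\log K)$ copies of $\X$, and the lower bound holds for every target Hilbert space. The same construction gives a smooth time-varying planar system that contracts in the $\ell^\infty$-norm and has no lift with a constant rate.

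Third, we show that a globally Lipschitz, time-invariant, incrementally exponentially stable system is bi-Lipschitz conjugate to the restriction of a globally Lipschitz, time-invariant system on $(\X\times\R)^2$ that satisfies~\eqref{eq:icc}. The loss in the rate is arbitrarily small. A smooth planar example shows that this statement fails if no dimension is added. We do not determine the smallest possible dimension.

\paragraph*{Paper organization}
Section~\ref{sec:prelim} defines lifts. Section~\ref{sec:tv} treats time-varying lifts and their distortion, and Section~\ref{sec:ti} treats time-invariant lifts. Section~\ref{sec:app} studies the planar example and Section~\ref{sec:concl} concludes. The distortion lower bound is proved in the Appendix.

\section{Preliminaries and notation}\label{sec:prelim}

\subsection{Notation and useful results}

All Hilbert spaces are real, and products carry the sum of the inner products. We write $DF$ for the derivative in the state and $\mu_\infty(A)=\max_i(a_{ii}+\sum_{j\neq i}|a_{ij}|)$ for the $\ell^\infty$ matrix measure.

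We use the Kirszbraun--Valentine theorem~\cite{Valentine}: a Lipschitz map from a subset of a Hilbert space into a Hilbert space extends to the whole space with the same Lipschitz constant. We also use the quadrilateral inequality
\begin{equation}\label{eq:quad}
\norm{v_1-v_3}^2+\norm{v_2-v_4}^2\leq\norm{v_1-v_2}^2+\norm{v_2-v_3}^2+\norm{v_3-v_4}^2+\norm{v_4-v_1}^2,
\end{equation}
whose two sides differ by $\norm{v_1-v_2+v_3-v_4}^2$.

Throughout, $\chi:\R\to[0,2]$ is a fixed smooth function with support in $(0,1)$ and integral one, and $\xi(s)=\int_0^s\chi$.

\subsection{Dynamical systems and their lifts}

Consider the system
\begin{equation}\label{eq:sys}
\dot x=F(t,x),\qquad F:\R_{\geq0}\times\X\to\X.
\end{equation}
As in~\cite{CJB}, we assume that $F$ is continuous in $t$ and that, from each state $x$ at each time $s\geq0$, a differentiable solution $\phi(t,s,x)$ exists for all $t\geq s$.

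Let $\ell,b:\R_{\geq0}\to\R$ be continuous. The system has \emph{one-sided bound} $\ell$ if
\begin{equation}\label{eq:osl}
\inpr{x-y}{F(t,x)-F(t,y)}\leq\ell(t)\norm{x-y}^2
\end{equation}
for all $t,x,y$. This implies forward uniqueness of solutions. We call $F$ \emph{one-sided Lipschitz} if $\ell$ can be taken constant. The system has \emph{rate} $b$ and \emph{overshoot} $K\geq1$ if
\begin{equation}\label{eq:ies}
\norm{\phi(t,s,x)-\phi(t,s,y)}\leq Ke^{-\int_s^tb}\norm{x-y}
\end{equation}
for all $t\geq s$ and all $x,y$. Incremental exponential stability means that~\eqref{eq:ies} holds with a constant $b>0$.

\begin{definition}[Lift]
Let $c:\R_{\geq0}\to\R$ be continuous. A \emph{lift} of~\eqref{eq:sys} on a Hilbert space $\Z$, with \emph{rate} $c$ and \emph{distortion} $Q$, consists of maps $T_t:\X\to\Z$, $t\geq0$, and a vector field $G:\R_{\geq0}\times\Z\to\Z$ such that
\begin{enumerate}[label=\textup{(L\arabic*)}]
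\item $\norm{x-y}\leq\norm{T_tx-T_ty}\leq Q\norm{x-y}$ for all $t,x,y$;
\item $t\mapsto T_tx(t)$ solves $\dot z=G(t,z)$ whenever $x(\cdot)$ solves~\eqref{eq:sys};
\item $G$ satisfies~\eqref{eq:icc} on all of $\Z$ with rate $c$.
\end{enumerate}
In \textup{(L2)} the curve must be continuous, and the equation must hold outside a locally finite set of times. The lift is \emph{time-invariant} if $T_t$, $G$ and $c$ do not depend on $t$.
\end{definition}

The maps $T_t$ are nonlinear in general. Any positive lower constant in (L1) can be normalized to one by passing to $\lambda T_t$ and $\lambda G(t,\cdot/\lambda)$.

Applying the Gr\"onwall argument of~\cite[Theorem~3.3]{CJB} to $G$ between exceptional times gives, for any two solutions of~\eqref{eq:sys},
\begin{equation}\label{eq:mono}
\norm{T_tx(t)-T_ty(t)}\leq e^{-\int_s^tc}\norm{T_sx(s)-T_sy(s)},\qquad t\geq s.
\end{equation}
Hence a system with such a lift has rate $c$ and overshoot $Q$. Condition~\eqref{eq:icc} for $F$ itself is the case $T_t=I$.

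\section{Converse theorems on Hilbert spaces}\label{sec:tv}

By itself, the one-sided bound gives only the rate $-\ell$. The next theorem recovers all but a fraction $\eps$ of the gap between $-\ell$ and $b$.

\begin{theorem}[Converse contraction on Hilbert spaces]\label{thm:main}
Suppose that~\eqref{eq:sys} has one-sided bound $\ell$, rate $b$ and overshoot $K$. Suppose that $\gamma:=b+\ell$ is positive and $\int_0^\infty\gamma=\infty$, as can be arranged by increasing $\ell$. Let $0<\eps\leq1/2$, let $m\geq1$ be an integer, and set $\tau=\max\{1,\log(4K)/(\eps m)\}$. Then the system has a lift on $\X^{m+1}$ with rate $b-\eps\gamma$ and distortion
\[
Q\leq4e^{1+\tau}\,\frac{K^{1-\eps}}{\sqrt\eps}.
\]
In particular,
\begin{enumerate}
\item there is a lift with this rate on $\X\times\X$;
\item for $m=\lceil\eps^{-1}\log(4K)\rceil$, the distortion is at most $30K^{1-\eps}/\sqrt\eps$.
\end{enumerate}
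\end{theorem}

\begin{proof}
We first reduce to $b=0$ and $\ell=1$. Set $B(t)=\int_0^tb$ and $\sigma(t)=\int_0^t\gamma$. The curve $\tilde x(\sigma(t))=e^{B(t)}x(t)$ solves the system with vector field
\[
\tilde F(\sigma(t),x)=\gamma(t)^{-1}\bigl(b(t)x+e^{B(t)}F(t,e^{-B(t)}x)\bigr),
\]
which has one-sided bound $1$, rate $0$ and overshoot $K$. If $(\tilde T,\tilde G)$ is a lift of this system with rate $-\eps$, then
\[
T_tx=e^{-B}\tilde T_{\sigma}(e^{B}x),\qquad G(t,z)=-bz+\gamma e^{-B}\tilde G(\sigma,e^{B}z)
\]
is a lift of~\eqref{eq:sys} with rate $b-\eps\gamma$ and the same distortion. So assume $b=0$ and $\ell=1$. Then $\phi(t+r,t,\cdot)$ has Lipschitz constant at most $\min\{K,e^r\}$.

The lift will store the present state and the states at the next $m$ of the times $t_k=k\tau$. For $s\in[0,\tau]$ set
\[
a_0(s)=e^{-(1-\eps)s-\xi(s)},\qquad\alpha=a_0(\tau),\qquad w=\sqrt{1-\alpha^2},\qquad
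\nu=\frac{w\,e^{1-\eps m\tau}}{\int_0^1\chi(r)e^{-r}dr},
\]
\[
a_j(s)=we^{-\eps(j\tau-s)}\quad(1\leq j<m),\qquad
a_m(s)=\nu e^{\eps s-\xi(s)}\int_0^s\chi(r)e^{-r}dr.
\]
The choice of $\tau$ gives $\nu K\leq e^2/4<2$. Moreover,
\[
a_m'=(\eps-\chi)a_m+\nu\chi a_0,\qquad a_m(0)=0,\qquad a_m(\tau)=we^{-\eps(m-1)\tau}.
\]
For $t=t_k+s$ define
\[
T^k_tx=\bigl(a_0(s)x,\ a_1(s)\phi(t_{k+1},t,x),\ \dots,\ a_m(s)\phi(t_{k+m},t,x)\bigr).
\]
Let $G^k$ be the vector field on $\X^{m+1}$ given by
\begin{align*}
\dot z_0&=(\eps-1-\chi)z_0+a_0F(t,z_0/a_0),\\
\dot z_j&=\eps z_j\qquad(1\leq j<m),\\
\dot z_m&=(\eps-\chi)z_m+\nu\chi a_0\,\phi(t_{k+m},t,z_0/a_0),
\end{align*}
with $\chi$ and $a_0$ evaluated at $s$. Along a solution of~\eqref{eq:sys}, each $\phi(t_{k+j},t,x(t))$ is constant. Hence $T^k_tx(t)$ solves these equations on $[t_k,t_{k+1}]$. For $d=z-z'$ we have
\begin{align*}
\inpr{d}{G^k(t,z)-G^k(t,z')}&\leq\eps\norm d^2-\chi\bigl(\norm{d_0}^2+\norm{d_m}^2-\nu K\norm{d_0}\norm{d_m}\bigr)\leq\eps\norm d^2.
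\end{align*}

We now join the intervals. The linear map
\[
R(z_0,\dots,z_m)=(\alpha z_0+wz_1,\ z_2,\dots,z_m,\ wz_0-\alpha z_1)
\]
is orthogonal. The first two components of $T^k_{t_{k+1}}x$ are $\alpha x$ and $wx$, and $a_{j+1}(\tau)=a_j(0)$ for $1\leq j<m$. Therefore $RT^k_{t_{k+1}}=T^{k+1}_{t_{k+1}}$. For $t\in[t_k,t_{k+1})$ put
\[
T_t=R^{-k}T^k_t,\qquad G(t,z)=R^{-k}G^k(t,R^kz).
\]
Then $T_tx(t)$ is continuous, and (L2) and (L3) hold with rate $-\eps$.

It remains to bound the distortion. The first component gives $\norm{T_tx-T_ty}\geq e^{-1-\tau}\norm{x-y}$. Put $r_j=j\tau-s$. For $1\leq j\leq m$ we have $a_j(s)\leq e^{1-\eps r_j}$. So the $j$th component of $T^k_t$ has Lipschitz constant at most
\[
e^{1-\eps r_j}\min\{K,e^{r_j}\}\leq eK^{1-\eps}e^{-\eps|r_j-\log K|},
\]
where we used $\eps\leq1-\eps$. The $r_j$ are at least one apart, so
\[
\sum_je^{-2\eps|r_j-\log K|}\leq\frac2{1-e^{-2\eps}}\leq\frac2\eps .
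\]
Thus $T_t$ has Lipschitz constant at most $(1+2e^2K^{2-2\eps}/\eps)^{1/2}\leq4K^{1-\eps}/\sqrt\eps$. This proves the bound on $Q$. Statement (i) is the case $m=1$. In statement (ii), $\tau=1$ and $4e^2<30$.
\end{proof}

\begin{corollary}[A necessary and sufficient condition]\label{cor:iff}
Let $F$ be one-sided Lipschitz and let $c\in\R$. The following are equivalent:
\begin{enumerate}
\item inequality~\eqref{eq:ies} holds with some $K$ and some constant $b>c$;
\item the system has a lift on $\X\times\X$ with a constant rate greater than $c$;
\item the system has a lift on some Hilbert space with a constant rate greater than $c$.
\end{enumerate}
\end{corollary}
\begin{proof}
Theorem~\ref{thm:main} with small $\eps$ shows that (i) implies (ii). Clearly (ii) implies (iii), and (iii) implies (i) by~\eqref{eq:mono}.
\end{proof}

There is a corresponding converse for the integral semi-contractivity condition of~\cite[Theorem~4.3]{CJB}.

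\begin{corollary}[Converse semi-contraction]
Let $\mathcal T:\X\to\Y$ be a bounded linear surjection between Hilbert spaces. Suppose that the hypotheses of Theorem~\ref{thm:main} hold with $\inpr{\mathcal T\cdot}{\mathcal T\cdot}$ and $\norm{\mathcal T\cdot}$ in place of the inner product and norm of $\X$. Then its conclusions hold on $\Y^{m+1}$, with $\norm{\mathcal T(x-y)}$ in place of $\norm{x-y}$ in \textup{(L1)}.
\end{corollary}
\begin{proof}
If $\mathcal Tx=\mathcal Tx'$, then $\mathcal T\phi(t,s,x)=\mathcal T\phi(t,s,x')$ for all $t\geq s$. Differentiating at $t=s$ gives $\mathcal TF(s,x)=\mathcal TF(s,x')$. So $y=\mathcal Tx$ solves $\dot y=\mathcal TF(t,\mathcal T^\dagger y)$, where $\mathcal T^\dagger$ is the Moore--Penrose inverse. Apply Theorem~\ref{thm:main} to this system and compose the lift with $\mathcal T$.
\end{proof}

We next show that the distortion in Theorem~\ref{thm:main}(ii) is optimal in both parameters. The reduction at the start of its proof is reversible, so it is enough to consider $b=0$ and $\ell=1$.

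\begin{theorem}[Sharpness]\label{thm:sharp}
There is an absolute constant $c_0>0$ such that the following hold.
\begin{enumerate}
\item For every $K\geq\sqrt2$ there is a system on a separable Hilbert space, with one-sided bound $1$, rate $0$ and overshoot $K$, such that for every $\eps\in(0,1/2]$, every lift with rate $-\eps$ on any Hilbert space has distortion
\[
Q\geq c_0\,\frac{K^{1-\eps}}{\sqrt\eps}.
\]
For $K=\sqrt2$, the system can be taken smooth on $\R^2$.
\item There is a smooth time-varying vector field on $\R^2$ with $\mu_\infty(DF(t,x))\leq-1$ everywhere that has no lift with a constant rate on any Hilbert space.
\end{enumerate}
\end{theorem}

We defer the proof to the Appendix.

\begin{remark}[About time-varying lifts]\mbox{}
\begin{enumerate}
\item The system in Theorem~\ref{thm:sharp}(ii) has rate $1$ and overshoot $\sqrt2$. Thus Corollary~\ref{cor:iff} fails without the one-sided Lipschitz assumption.
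\item Theorem~\ref{thm:main} requires neither differentiability of $F$ nor backward uniqueness of solutions.
\item The lift at time $t$ depends on $F$ at later times, and $G$ may jump at the sampling times. The lift depends on time even when $F$ does not.
\end{enumerate}
\end{remark}

\section{Time-invariant lifts}\label{sec:ti}

For a time-invariant system we sample each solution when it crosses prescribed level sets of a Lyapunov function. Different solutions cross at different times, so the weights above are replaced by a contracting radial flow.

\begin{theorem}[Converse contraction for time-invariant systems]\label{thm:ti}
Let $F:\X\to\X$ be globally Lipschitz, and suppose that $\dot x=F(x)$ has constant rate $b>0$ and overshoot $K$. For every $c\in(0,b)$, the system has a time-invariant lift on $(\X\times\R)^2$ with rate $c$ and with $G$ globally Lipschitz. The equation in \textup{(L2)} holds at all times.
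\end{theorem}

\begin{proof}
Let $L$ be a Lipschitz constant of $F$ and let $(\phi_t)_{t\in\R}$ be the flow, so that $\phi_t$ is $e^{L|t|}$-Lipschitz. For large $t$, the map $\phi_t$ has a unique fixed point by Banach's theorem. The maps $\phi_t$ commute, so this point is an equilibrium, and we take it to be $0$. Fix $a\in(c,b)$ and $\kappa>\max\{a,L\}$. Below, $\asymp$ denotes two-sided bounds whose constants depend only on $K,L,a,b,\kappa$.

\emph{Step 1: coordinates attached to one level set.}
Let $V(x)=\sup_{t\geq0}e^{bt}\norm{\phi_tx}$. This function is $K$-Lipschitz and satisfies
\[
\norm x\leq V(x)\leq K\norm x,\qquad V(\phi_tx)\leq e^{-bt}V(x)\quad(t\geq0).
\]
For $r>0$ and $x\neq0$ there is therefore a unique $t_r(x)\in\R$ with $V(\phi_{t_r(x)}x)=r$. Set $t_r(0)=-\infty$. With $u=\phi_{t_r(x)}x$, define the unit vector
\[
n_r(x)=\frac1{\sqrt2\,r}\Bigl(u,\sqrt{2r^2-\norm u^2}\Bigr)\in\X\times\R .
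\]
Let $g(t)=e^{\kappa t}$ for $t\leq0$ and $g(t)=1+\frac\kappa a(e^{at}-1)$ for $t\geq0$. Then
\[
g'=ag+(\kappa-a)\min\{g,1\},\qquad a\leq g'/g\leq\kappa,\qquad g(t)\asymp\min\{e^{at},e^{\kappa t}\}.
\]
Define $\Gamma_r(x)=r\,g(t_r(x))\,n_r(x)$ and $\Gamma_r(0)=0$. Along a solution, $n_r$ is constant and $t_r$ decreases at unit speed. Hence
\begin{equation}\label{eq:H}
\frac d{dt}\Gamma_r(\phi_tx)=H_r(\Gamma_r(\phi_tx)),\qquad H_r(z):=-az-(\kappa-a)\Pi_rz,
\end{equation}
where $\Pi_r$ is the nearest-point projection onto the closed ball of radius $r$ about $0$. This projection is monotone and $1$-Lipschitz. So $H_r$ is $\kappa$-Lipschitz and satisfies~\eqref{eq:icc} with rate $a$.

\emph{Step 2: a two-point estimate.}
Fix $x\neq y$ and put $W(t)=\min\{e^{at},e^{\kappa t}\}\norm{\phi_tx-\phi_ty}$. We claim that
\begin{equation}\label{eq:two}
\norm{\Gamma_r(x)-\Gamma_r(y)}\asymp W(\theta),\qquad\theta:=\max\{t_r(x),t_r(y)\}.
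\end{equation}
We may assume that $\theta=t_r(x)$. Write $u=\phi_\theta x$. If $y=0$, the claim follows from $r/K\leq\norm u\leq r$. Otherwise let $s=\theta-t_r(y)\geq0$ and $v=\phi_{t_r(y)}y$, so that $\phi_\theta y=\phi_sv$.

For unit vectors $n,n'$ and numbers $p\geq p'\geq0$, the triangle inequality gives
\[
\norm{pn-p'n'}\leq(p-p')+p\norm{n-n'}\leq3\norm{pn-p'n'}.
\]
The function $\sqrt{2r^2-\norm\cdot^2}$ is $1$-Lipschitz on the ball of radius $r$, so $r\norm{n_r(x)-n_r(y)}\asymp\norm{u-v}$. The bounds on $g'/g$ give $1-g(\theta-s)/g(\theta)\asymp\min\{1,s\}$. Consequently,
\[
\norm{\Gamma_r(x)-\Gamma_r(y)}\asymp g(\theta)\bigl(r\min\{1,s\}+\norm{u-v}\bigr).
\]
Since $\norm{\phi_tv}\leq r$ for $t\geq0$, and since $V$ is $K$-Lipschitz, we also have
\[
\norm{\phi_sv-v}\leq r\min\{2,Ls\},\qquad K\norm{u-\phi_sv}\geq V(u)-V(\phi_sv)\geq r(1-e^{-bs}).
\]
These two inequalities give $\norm{u-\phi_sv}\asymp r\min\{1,s\}+\norm{u-v}$, and~\eqref{eq:two} follows.

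\emph{Step 3: two consecutive levels dominate.}
Let $0<\rho<1/K$ and $r_k=\rho^k$ for $k\in\mathbb Z$. For $t\geq0$ and $u\neq0$,
\[
K^{-1}e^{-Lt}\leq V(\phi_tu)/V(u)\leq e^{-bt}.
\]
So the travel time between consecutive levels lies between
\[
\tau_-=L^{-1}\log\frac1{K\rho}\qquad\text{and}\qquad\tau_+=b^{-1}\log\frac1\rho .
\]
The increments of the sequence $\theta_k=\max\{t_{r_k}(x),t_{r_k}(y)\}$ obey the same bounds. Let $j$ be the index with $\theta_j\leq0<\theta_{j+1}$. From~\eqref{eq:ies} and the Lipschitz bound on the backward flow,
\[
W(t)\leq Ke^{-(b-a)(t-s)}W(s)\quad(0\leq s\leq t),\qquad
W(t)\leq e^{-(\kappa-L)(s-t)}W(s)\quad(t\leq s\leq0).
\]
Put $d_k=\Gamma_{r_k}(x)-\Gamma_{r_k}(y)$ and $M=(\norm{d_j}^2+\norm{d_{j+1}}^2)^{1/2}$. Applying these bounds with $s=\theta_{j+1}$ and $s=\theta_j$, respectively, and using~\eqref{eq:two}, we get
\begin{equation}\label{eq:tail}
\sum_{k\neq j,j+1}\norm{d_k}\leq\eta M,\qquad
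\eta=C\sum_{i\geq1}\bigl(e^{-(b-a)i\tau_-}+e^{-(\kappa-L)i\tau_-}\bigr),
\end{equation}
with $C$ independent of $x,y,\rho$. Since $\eta\to0$ as $\rho\to0$, we can fix $\rho$ so that
\[
\eta<1\qquad\text{and}\qquad c_1:=\frac{a-2\kappa\eta-\kappa\eta^2}{(1+\eta)^2}>c.
\]

\emph{Step 4: the embedding.}
Define
\[
Tx=\Bigl(\sum_{k\text{ even}}\Gamma_{r_k}(x),\ \sum_{k\text{ odd}}\Gamma_{r_k}(x)\Bigr)\in(\X\times\R)^2 .
\]
The series converge absolutely, by~\eqref{eq:tail} with $y=0$. The terms $d_j$ and $d_{j+1}$ lie in different factors, so
\begin{equation}\label{eq:TM}
(1-\eta)M\leq\norm{Tx-Ty}\leq(1+\eta)M.
\end{equation}
Since $|\theta_j|,|\theta_{j+1}|\leq\tau_+$, estimate~\eqref{eq:two} shows that $M/\norm{x-y}$ lies between two positive constants independent of $x,y$. Thus $T$ is bi-Lipschitz.

On $T(\X)$ define
\[
G_0(Tx)=\Bigl(\sum_{k\text{ even}}H_{r_k}(\Gamma_{r_k}(x)),\ \sum_{k\text{ odd}}H_{r_k}(\Gamma_{r_k}(x))\Bigr).
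\]
The bounds $\norm{\Gamma_r(\phi_tx)}\leq e^{\kappa|t|}\norm{\Gamma_r(x)}$ and $\norm{H_r(z)}\leq\kappa\norm z$ justify termwise differentiation. By~\eqref{eq:H}, the curve $T\phi_tx$ solves $\dot z=G_0(z)$ for all $t$.

Let $d$ and $f$ be the contributions of the indices $j,j+1$ to $Tx-Ty$ and to $G_0(Tx)-G_0(Ty)$. Then $\norm d=M$, $\norm f\leq\kappa M$ and $\inpr df\leq-aM^2$. The other indices contribute vectors of norm at most $\eta M$ and $\kappa\eta M$, respectively. With~\eqref{eq:TM}, this gives
\[
\inpr{Tx-Ty}{G_0(Tx)-G_0(Ty)}\leq-(a-2\kappa\eta-\kappa\eta^2)M^2\leq-c_1\norm{Tx-Ty}^2.
\]
It also shows that $G_0$ is Lipschitz, with constant $L_0=\kappa(1+\eta)/(1-\eta)$.

\emph{Step 5: extension.}
For small $h>0$, the map $I+hG_0$ on $T(\X)$ has Lipschitz constant at most $(1-2hc_1+h^2L_0^2)^{1/2}\leq1-hc$. By the Kirszbraun--Valentine theorem it extends to a $(1-hc)$-Lipschitz map $P$ of $(\X\times\R)^2$. The vector field $G=(P-I)/h$ extends $G_0$, is globally Lipschitz, and satisfies~\eqref{eq:icc} with rate $c$.
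\end{proof}

\begin{remark}[About time-invariant lifts]\mbox{}
\begin{enumerate}
\item For $\X=\R^n$ the lift has dimension $2n+2$. If $\X$ is infinite-dimensional, then $(\X\times\R)^2$ is isometric to $\X$, so the lifted system can be placed on $\X$ itself.
\item The theorem covers every globally Lipschitz time-invariant system that contracts in a norm or Riemannian metric uniformly equivalent to the Hilbert norm.
\item The inverse of $T$ extends to a Lipschitz map on the whole lifted space. The original state is thus a Lipschitz output of a system satisfying~\eqref{eq:icc}.
\end{enumerate}
\end{remark}

\section{Application to a planar system}\label{sec:app}

The following example shows that the added dimensions can be essential. Let $M\geq2$ be an integer, and let $\psi:\R_{\geq0}\to[0,1]$ be smooth, equal to $0$ near $0$ and to $1$ on $[1,\infty)$. With polar coordinates $(r,\vartheta)$ on $\R^2$, consider
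\begin{equation}\label{eq:star}
\dot x=-a(x)\,x,\qquad a=\tfrac32+\tfrac12\psi(r)\cos M\vartheta .
\end{equation}
This vector field is smooth and globally Lipschitz.

\begin{theorem}[Loss of rate without added dimensions]
System~\eqref{eq:star} has a time-invariant lift on $\R^6$ with any rate in $(0,1)$. Every time-invariant lift on $\R^2$ has rate at most $2\pi e/M$.
\end{theorem}

\begin{proof}
Put $s=\log r$. The angle is constant along solutions and $t=\int_{s(t)}^{s(0)}ds/a$. Differentiating this identity, and using $1\leq a\leq2$ and $|\partial_\vartheta a|\leq M/2$, gives
\[
\Bigl|\frac{\partial s(t)}{\partial s(0)}\Bigr|\leq2,\qquad
\Bigl|\frac{\partial s(t)}{\partial\vartheta}\Bigr|\leq2\int_{s(t)}^{s(0)}\frac{|\partial_\vartheta a|}{a^2}\,ds\leq Mt .
\]
The coordinates $(s,\vartheta)$ are conformal and $s(t)-s(0)\leq-t$. Hence $\norm{D\phi_t}\leq(2+Mt)e^{-t}$. So the system has every rate $b<1$, and Theorem~\ref{thm:ti} gives the first statement.

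Now let $T:\R^2\to\R^2$ define a time-invariant lift with rate $c>0$. After a translation, $T0=0$. The image of $T$ is closed by (L1) and open by invariance of domain, so $T$ is a homeomorphism of the plane.

Let $x_i$ be the unit vector with angle $i\pi/M$, for $i$ modulo $2M$, and let $z_i(t)=T\phi_tx_i$. For $t\leq0$ we have $\norm{\phi_tx_i}=e^{-a_it}$, where $a_i=2$ for even $i$ and $a_i=1$ for odd $i$. By~\eqref{eq:mono}, $\norm{z_i(t)}$ decreases strictly from $\infty$ to $0$. Let $\tau_i(k)$ be the time at which it equals $e^k$. By (L1),
\begin{equation}\label{eq:times}
\tau_i(k)=-k/a_i+O(1)\qquad(k\to\infty).
\end{equation}

The $2M$ curves $z_i$ cut the circle of radius $e^k$ into $2M$ open arcs. Each arc lies in the image of one of the $2M$ open sectors between the rays. The image of each sector is connected, unbounded and accumulates at $0$, so it meets the circle. Hence each sector corresponds to exactly one arc, whose endpoints lie on its two bounding curves. The numbers
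\[
\delta_i(k)=e^{-k}\norm{z_i(\tau_i(k))-z_{i+1}(\tau_{i+1}(k))}
\]
therefore satisfy $\sum_i\delta_i(k)\leq2\pi$.

Put $u_i(k)=\tau_i(k-1)-\tau_i(k)$, and start $z_i$ and $z_{i+1}$ together on this circle. When one of them reaches radius $e^{k-1}$, the other has radius at most $e^{k-1}(1+e\delta_i(k))$, because their distance has not increased. By~\eqref{eq:mono}, it reaches radius $e^{k-1}$ within a further time $e\delta_i(k)/c$. Thus
\[
\sum_i|u_i(k)-u_{i+1}(k)|\leq2\pi e/c .
\]
Sum over $k=1,\dots,N$ and use~\eqref{eq:times}. This gives $2M\cdot N/2-O(1)\leq2\pi eN/c$. Letting $N\to\infty$ yields $c\leq2\pi e/M$.
\end{proof}

\section{Conclusion}\label{sec:concl}

For one-sided Lipschitz systems, the integral contractivity condition characterizes incremental exponential stability once a time-varying embedding in two copies of the state space is allowed. With more copies, our lifts have the best possible worst-case distortion up to an absolute constant. Globally Lipschitz time-invariant systems that are incrementally exponentially stable on $\R^n$ have time-invariant lifts in dimension $2n+2$.

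Our only lower bound on the dimension is the planar, time-invariant one of Section~\ref{sec:app}. We do not know whether $2n$ and $2n+2$ can be reduced, or whether time-varying lifts need added dimensions at all.

\section{Appendix}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:sharp}}]
In each unit of time, our system pinches pairs of horizontal lines into chains of rhombi. By~\eqref{eq:quad}, a lift must then stretch the long diagonals less than the sides. These diagonals are the sides at the next step, so the losses accumulate.

\emph{Step 1: a planar system.}
Let $\Lambda=\log64>4$, $f(x)=\cos^2(\pi x/2)$ and $\delta_k=1/(k+2)$. For each integer $k\geq0$, choose a smooth, odd, $4$-periodic function $S_k$ with
\[
|S_k|\leq1,\qquad S_k'\geq-2,\qquad S_k=1\text{ on }[\delta_k,1].
\]
For $t\in[k,k+1]$, with $\chi$ and $\xi$ evaluated at $t-k$, let
\begin{equation}\label{eq:pinch}
\dot x=0,\qquad\dot y=-\chi\Bigl(\Lambda y+2^ke^{-\Lambda\xi}f(2^{-k}x)\,S_k\bigl(2^{-k}e^{\Lambda\xi}y\bigr)\Bigr).
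\end{equation}
This vector field is smooth, and it is Lipschitz in the state on bounded time intervals. It satisfies
\begin{equation}\label{eq:jac}
|\partial_x\dot y|\leq\pi\chi/2,\qquad\partial_y\dot y\leq-2\chi .
\end{equation}
Its Jacobian thus has $\mu_\infty\leq0$. So the flow does not increase $\ell^\infty$-distances, and the system has rate $0$ and overshoot $\sqrt2$. On $[k,k+1]$, the variable $\eta=2^{-k}e^{\Lambda\xi}y$ obeys
\begin{equation}\label{eq:eta}
\dot\eta=-\chi f(2^{-k}x)S_k(\eta).
\end{equation}

\emph{Step 2: an extension with large overshoot.}
Let $A=e^J$ with $J\geq0$. Let $\lambda$ be the continuous function equal to $0$ on $(-\infty,1]$, to $1$ on $[2,2+J]$ and to $-1$ on $[4+J,\infty)$, and affine on the two remaining intervals. Append to~\eqref{eq:pinch} a square-summable sequence $z=(z_k)_{k\geq0}$ with
\begin{equation}\label{eq:reg}
\dot z_k=\lambda(t-k)z_k+\chi(t-k)y .
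\end{equation}
On $[k,k+1]$, the coordinates $z_j$ with $j\neq k$ are decoupled and grow at rate at most one. By~\eqref{eq:jac}, the quadratic form of the Jacobian in $(x,y,z_k)$ is at most
\[
\chi\Bigl(-2v_2^2+|v_2|\bigl(\tfrac\pi2|v_1|+|v_3|\bigr)\Bigr)\leq\frac\chi8\Bigl(\frac{\pi^2}4+1\Bigr)(v_1^2+v_3^2)\leq\norm v^2 .
\]
So both the planar and the extended system have one-sided bound $1$.

Put $\omega(s)=\exp\int_{-\infty}^s\lambda$. Then
\[
\omega(2+J)\geq A,\qquad\frac{\omega(s)}{\omega(s')}\leq eA\quad(s'\leq s),\qquad\omega(s)\leq e^5Ae^{-|s-J|}\quad(s\geq0).
\]
Write $\Delta$ for the difference between two solutions. Since $\omega=1$ on the support of $\chi$,
\[
\Delta z_k(t)=\frac{\omega(t-k)}{\omega(s-k)}\Delta z_k(s)+\omega(t-k)\int_s^t\chi(r-k)\Delta y(r)\,dr .
\]
The integral vanishes for $k>t$, and its modulus is at most $\norm{\Delta(x,y)(s)}$. Summing squares over $k$ shows that the extended system has rate $0$ and overshoot $C_1A$, for an absolute constant $C_1\geq2$.

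\emph{Step 3: six solutions.}
We treat both systems together; for the planar one, ignore $z$. A \emph{$k$-edge} is a pair of states
\[
(2^ki,\,2^kj,\,z),\qquad(2^k(i+1),\,2^kj,\,z),\qquad i,j\in\mathbb Z,
\]
with $z$ arbitrary. Take a $(k+1)$-edge, with endpoints
\[
q_0=(2^{k+1}i,\,2^{k+1}j,\,z),\qquad q_2=(2^{k+1}(i+1),\,2^{k+1}j,\,z).
\]
For $a\in\{0,1,2\}$, let $p_a^\pm$ be the solution with
\[
p_a^\pm(k)=\bigl(2^k(2i+a),\ 2^k(128j\pm1),\ z^\pm\bigr).
\]
Here $z^\pm$ is chosen so that the last component of $p_0^\pm(k+1)$ equals $z$. This is possible because, for given $y(\cdot)$, equation~\eqref{eq:reg} defines an invertible affine map from $z(k)$ to $z(k+1)$. At time $k$, the four pairs $(p_0^\pm,p_1^\pm)$ and $(p_1^\pm,p_2^\pm)$, with matching signs, are $k$-edges.

For $a\in\{0,2\}$ we have $f=1$ in~\eqref{eq:eta}. So $\eta-128j=\pm(1-\xi)$ until $\xi=1-\delta_k$, and $|\eta-128j|\leq\delta_k$ afterwards. The solutions $p_0^\pm$ and $p_2^\pm$ differ only in $x$. Since $y(k+1)=2^k\eta/64$,
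\begin{equation}\label{eq:glue}
\norm{p_a^\pm(k+1)-q_a}\leq2^k\delta_k,\qquad a\in\{0,2\}.
\end{equation}

For $a=1$ we have $f=0$, so $\eta$ is constant. The $y$-coordinates of $p_1^+(k+1)$ and $p_1^-(k+1)$ therefore differ by $2^k/32$. Write $y_a^\pm$ for the $y$-coordinate of $p_a^\pm$. By the choice of $z^\pm$, the $z_k$-coordinates of $p_1^+(k+1)$ and $p_1^-(k+1)$ differ by
\[
\int_k^{k+1}\chi\,\bigl[(y_1^+-y_0^+)-(y_1^--y_0^-)\bigr]dt\geq2^k\int_0^{1/2}2\xi e^{-\Lambda\xi}d\xi\geq\frac{2^k}{32},
\]
where we used that the first integrand is nonnegative. At time $k+2+J$ this difference has grown to at least $2^kA/32$.

\emph{Step 4: the recursion.}
Consider a lift with rate $-\eps$ and distortion $Q$. By (L1) and~\eqref{eq:mono},
\begin{equation}\label{eq:short}
\norm{T_{k+1}p_1^+(k+1)-T_{k+1}p_1^-(k+1)}\geq2^kN,
\end{equation}
where $N=1/32$ for the planar system and $N=e^{-\eps(1+J)}A/32=e^{-\eps}A^{1-\eps}/32$ for the extended one.

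Let $W_k$ be the supremum of $2^{-k}\norm{T_kp-T_kp'}$ over all $k$-edges $(p,p')$. Then $1\leq W_k\leq Q$. Apply $T_{k+1}$ to the quadrilateral
\[
q_0,\quad p_1^+(k+1),\quad q_2,\quad p_1^-(k+1).
\]
By~\eqref{eq:mono} and~\eqref{eq:glue}, each side of the image has length at most $2^k(e^\eps W_k+Q\delta_k)$. Use~\eqref{eq:quad} and~\eqref{eq:short}, and take the supremum over $(k+1)$-edges. This gives
\begin{equation}\label{eq:rec}
W_{k+1}^2\leq(e^\eps W_k+Q\delta_k)^2-N^2/4 .
\end{equation}
Hence $W=\limsup_kW_k$ satisfies $(e^{2\eps}-1)W^2\geq N^2/4$. Since $e^{2\eps}-1\leq4\eps$ for $\eps\leq1/2$,
\[
Q\geq W\geq\frac N{4\sqrt\eps}.
\]
For $K\geq C_1$, use the extended system with $A=K/C_1$. For $\sqrt2\leq K<C_1$, use the planar system. This proves statement (i) with $c_0=1/(128\sqrt e\,C_1)$.

\emph{Step 5: a system without lifts.}
Let $F_0$ be the planar vector field~\eqref{eq:pinch}, and set
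\[
F(t,p)=-p+2te^{-t}F_0(t^2,e^tp).
\]
Then $F$ is smooth and $\mu_\infty(DF)\leq-1$. Its solutions are the curves $e^{-t}p(t^2)$, where $p$ solves~\eqref{eq:pinch}.

Suppose that $F$ has a lift $T_t$ with constant rate $c$ and distortion $Q$. The maps $\tilde T_{t^2}p=e^tT_t(e^{-t}p)$ satisfy (L1). Over $[k,k+1]$, the distance between the images of two solutions of~\eqref{eq:pinch} grows by a factor of at most $e^{\eps_k}$, where
\[
\eps_k=|1-c|\bigl(\sqrt{k+1}-\sqrt k\bigr)\to0 .
\]
The planar case of Step~4 uses only these two facts. So~\eqref{eq:rec} holds with $\eps_k$ in place of $\eps$ and with $N=1/32$. Taking upper limits gives $W^2\leq W^2-N^2/4$, a contradiction. This proves statement (ii).
\end{proof}

\end{document}
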